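# Reinforcement Learning Bounds Which Can Identify the Right State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Before an agent can learn, someone must decide which differences between states matter. We study whether the agent can make this decision itself. It is given a nested sequence of partitions of the state space and is not told for which of them the environment is a block MDP. We give an algorithm whose regret has dominant term $\tilde O(\tau_*^{3/4}\sqrt{S_*AT})$, where $S_*$ is the size of the coarsest correct partition and $\tau_*\in[1,H]$ measures the memory of the dynamics. The bound does not depend on the finer partitions or on the size of the state space. The exponent $3/4$ cannot be improved, although $1/2$ is attainable when the partition is known. For non-stationary MDPs, adaptation is free up to logarithms in the dominant term. As a consequence, a single algorithm attains the optimal dominant terms $\sqrt{AT}$ on multi-armed bandits, $\sqrt{SAT}$ on contextual bandits and $\sqrt{HSAT}$ on MDPs.

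## 1 Introduction

Consider an engineer who must describe the state of a recommendation system. She could ignore the customer, record a market segment, or record a detailed profile. A description that is too coarse can cause linear regret. One that is too fine makes the agent learn the same thing many times. She would prefer to supply all of these descriptions and obtain the performance of the simplest adequate one.

Zanette and Brunskill (2018) studied one instance of this problem. They showed that an MDP algorithm can attain the contextual bandit rate $\sqrt{SAT}$ without being told that it faces a contextual bandit. Their later algorithm EULER does so while remaining minimax optimal on MDPs (Zanette and Brunskill, 2019). Both bounds pay for all $S$ states, even when the states are irrelevant. The 2018 paper asks whether state aggregation can remove this cost and recover the multi-armed bandit rate. It also asks whether such guarantees extend to very large state spaces and to partially observable problems.

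Existing selection methods do not give these rates. Algorithms for choosing a state representation have regret of order $T^{2/3}$ (Maillard et al., 2011) or pay for the sizes of all candidates (Ortner et al., 2019). General model selection methods give $T^{2/3}$ (Lee et al., 2021) or square the complexity factor, which here means $S_*\sqrt T$ (Pacchiano et al., 2020; Cutkosky et al., 2021). For arbitrary policy classes such squaring is unavoidable (Marinov and Zimmert, 2021).

We show that for nested block abstractions the optimal dependence $\sqrt{S_*AT}$ is attainable, and we determine the exponent of the horizon that must be paid for it. We need no separation between the candidates and no lower bound on visitation probabilities.

The key observation is that checking an abstraction is cheaper than learning without it, for two reasons. First, $D$ states can be tested for equality at a cost of order $\sqrt D$. Second, an error spread over many state-action pairs can be found by examining a few random pairs closely. Together these make the check cost no more than learning the coarse model. We first describe the setting and the algorithm, and then state and prove the results.

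## 2 Notation and Setup

We consider a stationary episodic MDP with a possibly infinite state space $\mathcal X$, $A$ actions, horizon $H$, initial law $p_0$ and transition laws $p(\cdot\mid x,a)$. Rewards lie in $[0,1]$ and have mean $r(x,a)$. The agent observes the reward and the successor after every action. It plays a known number $K$ of episodes, and $T=KH$.

Let $V^\pi$ be the expected return of a policy, $V^*$ the optimal expected return, and $V_h^*$ the optimal value function at step $h$. If $Y_k$ is the return of episode $k$, then
$$\mathrm{Regret}(K)=\mathbb E\sum_{k\le K}(V^*-Y_k).$$

Let $\phi$ be the supremum of the total variation distances among the laws $p_0$ and $p(\cdot\mid x,a)$. The **memory** of the MDP is
$$\tau_*=1+\phi+\dots+\phi^{H-1}\in[1,H].$$

We write $\mathsf h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le2$ for the squared Hellinger distance, and $pf$ for the mean of $f$ under $p$. The letter $C$ denotes absolute constants, and $\tilde O$ hides factors polylogarithmic in $T$.

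## 3 Mapping Bandits and MDPs to State Abstractions

A finite partition of $\mathcal X$ into cells is **valid** if the following two conditions hold.

1. The joint law of the reward and the next cell depends only on the current cell and action.
2. Whenever the process enters a cell $z$, including at the first step, its state is drawn from a fixed law $q(\cdot\mid z)$, independently of everything before.

This is the block MDP condition (Du et al., 2019). Every refinement of a valid partition is valid.

The agent is given candidates $\Phi_1,\Phi_2,\dots$, each refining the previous one. We assume that some candidate is valid, and $S_*$ denotes the number of cells of the coarsest valid one. The agent knows neither $S_*$ nor $\tau_*$.

The familiar frameworks are special cases. In a tabular MDP the partition into single states is valid. A contextual bandit is an MDP with $\phi=0$, so $\tau_*=1$. A multi-armed bandit is a contextual bandit whose reward law depends only on the action, so the one-cell partition is valid.

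We call the problem **layered** if states record their time step and every cell lies within one step. This is the usual encoding of non-stationary MDPs.

## 4 AUDIT for Nested Abstractions

The algorithm alternates between learning a model on its current partition and auditing that model against each finer partition.

### 4.1 Conventions

We prepend to each episode a dummy start state with reward zero and successor law $p_0$. It forms its own cell in every partition. This changes $H$, $S_*$ and $\tau_*$ by at most constant factors. Value functions at step 1 are evaluated at this state.

Put $L=\ln K$ and $P=K^{1/100}$, and let $\alpha>0$ be a small absolute constant. For each integer $i$ with $2^iAH\le K^\alpha$, keep the finest candidate with at most $2^i$ cells, if there is one. Rename the distinct survivors $\Phi_1,\dots,\Phi_J$. Then $J\le L$. If none survives, the agent acts arbitrarily.

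Only finitely many polynomials in $|\Phi_J|,A,H,L$ occur in the analysis. We fix $\alpha$ so small that **each of them is at most $P$** once $K$ exceeds an absolute constant.

The algorithm maintains a guess $(m,\tau)$ of the partition and the memory. With $Z=|\Phi_m|$, its exploration budget is
$$R=\begin{cases}L\,\tau^{3/4}\sqrt{ZAT}&m<J,\\ L\sqrt{\tau ZAT}&m=J,\end{cases}\qquad c=\frac R{ZA}.$$
Thus $P^{50}\le R\le P^{51}$ and $c\ge P^{49}$. Time is divided into epochs indexed by $n=1,2,4,\dots$, and epoch $n$ has accuracy $\epsilon=RL^2/n$.

### 4.2 The Learning Stage

This stage starts without data and lasts $n$ episodes. Before each episode the agent builds a model $(\hat r,\hat p)$ on the cells $z$ of $\Phi_m$, using the visit counts $N(z,a)$ of the stage.

Pairs with $N\ge P$ receive their empirical mean reward and transition law. Other pairs receive reward zero and a copy of the transition law of some pair with $N\ge P$. If there is no such pair, all transition laws are set equal.

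Let $\hat V_h,\hat Q_h$ be the optimal value functions of the model. Let $W_h$ be its optimal value function after the bonus
$$b(z,a)=\frac{c}{N(z,a)+P^3}$$
is added to the reward, with no truncation. The agent plays a policy attaining $W_1$.

The model extends to the cells $s$ of any finer $\Phi_j$. After drawing the next coarse cell $z'$, it draws $s'$ from the empirical law $\hat q(\cdot\mid z')$ of all arrivals in $z'$. If there were none, any law on that cell is used.

Write $\hat{\mathbb E}_\pi$ and $\hat V^\pi$ for expectations and values in the model. Define
$$\Delta_h(z,a)=\hat V_h(z)-\hat Q_h(z,a),\qquad \sigma_h^2(z,a)=1+\mathrm{Var}_{\hat p(\cdot|z,a)}(\hat V_{h+1}),$$
$$\mathrm{gap}(\pi)=\hat V_1-\hat V^\pi=\hat{\mathbb E}_\pi\sum_h\Delta_h,$$
$$\Gamma_0=W_1-\hat V_1+R/K,\qquad \Gamma(\pi)=\Gamma_0+\mathrm{gap}(\pi).$$
Inside sums over $h$, functions are evaluated along the trajectory. The **tolerance** of a pair is
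$$t_h(z,a)=\frac1{100}\Big[b+\frac{R\sigma_h^2}{\tau T}+\frac1H\,\hat p\,(W_{h+1}-\hat V_{h+1})\Big](z,a).$$

At the end of the stage the agent **freezes** the model with the smallest $\Gamma_0$ among the $n$ it built, together with that model's counts.

### 4.3 The Audit

Fix $j>m$ and let $S=|\Phi_j|$. We call the cells of $\Phi_j$ states.

**Groups.** Put $D=\lceil S/(\tau Z)\rceil$. Within each coarse cell $z$, every state with $\hat q(s\mid z)>1/(2\tau)$ forms a *heavy* group by itself. The other states are packed one by one into *light* groups. A group is closed when it has $D$ states or mass at least $1/(2\tau)$. Light groups therefore have mass at most $1/\tau$, and there are at most $\min\{S,4\tau Z\}$ groups.

A **unit** $u=(g,a)$ is a group together with an action. Considering the cases $S\le\tau Z$ and $S>\tau Z$ separately shows that the number $M$ of units satisfies
$$M\sqrt D\le6A\sqrt{\tau ZS}.\tag{1}$$
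We write $\hat q(s\mid g)$ for the conditional law within a group, taken to be zero if the group has mass zero.

**Designs.** Let $d^\pi(u)$ be the expected number of visits to $u$ in one episode of the model. Given weights $c_u$, a *design* is a randomized Markov policy $\rho$ on groups that maximizes
$$n\hat V^\rho+\sum_uc_u\ln\big(1+n\,d^\rho(u)\big).\tag{2}$$
This is a concave program over occupancy measures. The agent computes two designs and plays each for $n$ episodes.

- For $\rho_1$, it ranks the units by a fresh uniformly random permutation and sets $c_u=R/\mathrm{rank}(u)$. Let $N_1(u)=1+n\,d^{\rho_1}(u)$.
- For $\rho_2$, it treats each state as a group and uses the weights $R/(SA)$. Let $N_2(s,a)=1+n\,d^{\rho_2}(s,a)$.

**Tests.** Let $s$ lie in group $g$ and coarse cell $z$. Call $(s,a)$ **known** if $N(z,a)\ge P^{20}$ and $N_2(s,a)\ge P^{20}$. Put
$$n_{sa}=\Big\lceil\frac{N_2(s,a)+\hat q(s\mid g)N_1(g,a)}{20}\Big\rceil,\qquad \nu_{sa}=\frac1{N(z,a)}+\frac1{N_2(s,a)}.$$
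The audit passes if its own data satisfy three conditions.

- **(T1)** Every known pair was visited at least $2n_{sa}$ times.
- **(T2)** For every known pair, the empirical law of the first $n_{sa}$ successors is within squared Hellinger distance $P^2\nu_{sa}$ of the model's law.
- **(T3)** For every unit $(g,a)$ and step $h$,
$$\min_{|\theta|\le t_h(z,a)}\ \sum_{s\in g:\ (s,a)\text{ known}}n_{sa}(X_s-\theta)(X'_s-\theta)\le\sigma_h^2(z,a)L^2\sqrt D.$$

In (T3), $X_s$ and $X'_s$ are the averages of $y+\hat V_{h+1}(s')-\hat Q_h(z,a)$ over the first and second batches of $n_{sa}$ observations $(y,s')$ of reward and successor at $(s,a)$.

### 4.4 The Full Algorithm

> **Algorithm 1: AUDIT.** Start with $m=\tau=1$. A *run* sets $v=0$ and performs the following for $n=1,2,4,\dots$
>
> 1. Execute the learning stage. If a model has memory greater than $\tau$, immediately replace $\tau$ by $\min\{2\tau,H\}$ and start a new run.
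> 2. Reject if the frozen model has $\Gamma_0>\epsilon$.
> 3. Audit it against $\Phi_{m+1},\dots,\Phi_J$. Reject if an audit fails.
> 4. Set $v=\hat V_1$.
>
> Also reject as soon as the sum of $v-Y_k$ over the current epoch exceeds $RL^4$. On rejection, increase $m$ by one and start a new run. If $m>J$, act arbitrarily.

The **layered variant** fixes $\tau=H$, always uses $R=L\sqrt{HZAT}$, and forms groups with $1$ in place of $\tau$. Pairs with $N<P$ are given an arbitrary transition law on the next layer.

## 5 Theoretical Results

**Theorem 1.** *If some candidate is valid, then AUDIT satisfies*
$$\mathrm{Regret}(K)\le\tilde O\big(\tau_*^{3/4}\sqrt{S_*AT}\big)+\mathrm{poly}(S_*,A,H).$$
*On layered problems, the layered variant satisfies*
$$\mathrm{Regret}(K)\le\tilde O\big(\sqrt{HS_*AT}\big)+\mathrm{poly}(S_*,A,H).$$

With $S$ cells per layer, the second dominant term is $\sqrt{H^3SAK}$. This is the minimax rate for an agent that is told the partition (Domingues et al., 2021).

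**Corollary 2.** *On a tabular MDP with $S$ states, run AUDIT with two candidates: the one-cell partition and the partition into single states. Its regret has the following bounds.*

| Environment | Dominant term | Additive term |
|---|---|---|
| Multi-armed bandit | $\tilde O(\sqrt{AT})$ | $\mathrm{poly}(A,H)$ |
| Contextual bandit | $\tilde O(\sqrt{SAT})$ | $\mathrm{poly}(S,A,H)$ |
| MDP | $\tilde O(\sqrt{HSAT})$ | $\mathrm{poly}(S,A,H)$ |

Each dominant term is minimax optimal for its framework up to logarithms. This answers the state aggregation question of Zanette and Brunskill (2018).

For general stationary hierarchies, Theorem 1 can exceed the rate $\sqrt{HS_*AT}$ by a factor $H^{1/4}$. This factor is necessary.

**Theorem 3.** *There are absolute constants $c_0>0$ and $H_0$ with the following property. For $H\ge H_0$, $A\ge2$ and $K\ge16AH^2$, there are two nested candidates such that every algorithm has*
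$$\mathrm{Regret}(K)\ge c_0\,(H/\ln H)^{1/4}\sqrt{HS_*AT}$$
*on some MDP for which a candidate is valid.*

Since $K$ may be arbitrarily large, no additive term independent of $K$ can absorb this factor. The last result shows that the second condition in the definition of validity cannot be dropped.

**Theorem 4.** *Let $A,H\ge2$. Let the state be the sequence of actions played so far in the episode, and let $S$ be the number of sequences of length less than $H$. Suppose an algorithm has regret at most $R_0$, where $R_0\ge SA$, whenever the reward law depends only on the action. Then for some rewards its regret is at least $c_0SAK/(HR_0)$.*

Here $H=O(\log S)$. Thus the bandit rate $\tilde O(\sqrt{AT})$ forces regret $\tilde\Omega(S\sqrt{AT})$ on a class where $\tilde O(\sqrt{SAT})$ is attainable. Theorems 3 and 4 are proved in Appendix B.

## 6 Analysis

We prove two facts. A valid partition is never rejected. A model that passes its audits gives a nearly correct upper bound on $V^*$, even if its partition is invalid. The running comparison with $v$ then controls the regret.

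Throughout, $K$ exceeds a sufficiently large absolute constant. "With high probability" means with conditional probability at least $1-K^{-3}$. Appendix A collects the concentration bounds and two auxiliary lemmas.

### 6.1 Properties of the Estimated Model

The first lemma holds whatever the environment is. For a frozen model, put
$$\gamma(\pi)=\mathrm{gap}(\pi)+\epsilon.$$
If the model reaches the audit, then $\Gamma(\pi)\le\gamma(\pi)$.

**Lemma 5.** *Suppose the model has memory at most $\tau$. For every policy $\pi$, possibly history dependent, the following hold.*

*(a) $\sigma_h^2\le2\tau^2$ and $\hat{\mathbb E}_\pi\sum_h\sigma_h^2\le5\tau H$.*

*(b) $\hat{\mathbb E}_\pi\sum_hb\le\Gamma(\pi)$ and $\hat{\mathbb E}_\pi\sum_ht_h\le\Gamma(\pi)/20$.*

*(c) For $i=1,2$, $\mathrm{gap}(\rho_i)\le\epsilon$ and $\sum_uc_ud^\pi(u)/N_i(u)\le\gamma(\pi)$, with the units and weights of design $i$.*

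*Proof.* (a) Let $\hat\phi$ be the coefficient $\phi$ of the model. The Bellman equation gives $\mathrm{rng}\,\hat V_h\le1+\hat\phi\,\mathrm{rng}\,\hat V_{h+1}$, where rng is maximum minus minimum. Hence $U_h=\hat V_h-\min\hat V_h$ lies in $[0,\tau]$, which gives the first claim.

Since $\min\hat V_h\ge\min\hat V_{h+1}$, we have $U_h-\hat pU_{h+1}\le1+\Delta_h$. Telescoping gives
$$\hat{\mathbb E}_\pi\sum_h(\sigma_h^2-1)\le\hat{\mathbb E}_\pi\sum_h\big[U_h^2-(\hat pU_{h+1})^2\big]\le2\tau\big(H+\mathrm{gap}(\pi)\big)\le4\tau H.$$

(b) By the definition of $W$, $\hat{\mathbb E}_\pi\sum_hb\le W_1-\hat V^\pi$. Also
$$W_1\ge\hat{\mathbb E}_\pi\Big[\sum_{i<h}\hat r+W_h\Big],\qquad \hat V^\pi\le\hat{\mathbb E}_\pi\Big[\sum_{i<h}\hat r+\hat V_h\Big],$$
so $\hat{\mathbb E}_\pi(W_h-\hat V_h)\le W_1-\hat V^\pi$. With (a), the tolerances sum in expectation to at most $[2(W_1-\hat V^\pi)+5R/K]/100\le\Gamma(\pi)/20$.

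(c) The groups form a valid partition of the model. Hence the group occupancy of any policy is also that of a Markov policy on groups. First-order optimality in (2) gives
$$\hat V^\pi+\sum_u\frac{c_ud^\pi(u)}{N_i(u)}\le\hat V^{\rho_i}+\sum_u\frac{c_ud^{\rho_i}(u)}{N_i(u)}\le\hat V^{\rho_i}+\frac1n\sum_uc_u\le\hat V^{\rho_i}+\epsilon.$$
Taking $\pi$ optimal in the model gives the first claim. The bound $\hat V^{\rho_i}\le\hat V_1$ gives the second. ∎

### 6.2 From the Model to the Environment

Suppose $\Phi_j$ is valid for some $j\ge m$, and view the environment as an MDP on its cells. Define
$$e_h(s,a)=r(s,a)+p\hat V_{h+1}(s,a)-\hat Q_h(z,a),$$
$$\omega(s,a)=\mathsf h^2\big(p(\cdot|s,a),\hat p(\cdot|s,a)\big),\qquad \bar\omega(\pi)=\hat{\mathbb E}_\pi\sum_h\omega.$$
The identity $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$ gives
$$|pf-qf|\le2\sqrt{\mathsf h^2(p,q)\,qf^2}+\|f\|_\infty\mathsf h^2(p,q).\tag{3}$$
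In particular, $pf\le2qf+2B\,\mathsf h^2(p,q)$ when $0\le f\le B$.

**Lemma 6.** *For a Markov policy $\pi$ and a function $F\in[0,B]$ of the state-action trajectory,*
$$\mathbb E_\pi F\le2\hat{\mathbb E}_\pi F+2BH\bar\omega(\pi),\qquad \hat{\mathbb E}_\pi F\le2\mathbb E_\pi F+2BH\bar\omega(\pi).$$
*Both inequalities also hold with $\mathbb E_\pi\sum_h\omega$ in place of $\bar\omega(\pi)$.*

*Proof.* Let $Q_h$ be the trajectory law that uses $\hat p$ for the first $h$ transitions and $p$ afterwards. Then $\mathsf h^2(Q_{h-1},Q_h)=\hat{\mathbb E}_\pi\omega(s_h,a_h)$. The triangle and Cauchy–Schwarz inequalities give $\mathsf h^2(Q_0,Q_H)\le H\bar\omega(\pi)$. Now apply (3). For the last claim, exchange $p$ and $\hat p$. ∎

Telescoping gives $V^\pi-\hat V_1=\mathbb E_\pi\sum_h(e_h-\Delta_h)$. Since $|e_h|,\Delta_h\le H$, Lemma 6 yields
$$V^\pi-\hat V_1\le2\hat{\mathbb E}_\pi\sum_h|e_h|-\tfrac12\mathrm{gap}(\pi)+3H^3\bar\omega(\pi),\tag{4}$$
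$$\hat V_1-V^\pi\le2\hat{\mathbb E}_\pi\sum_h|e_h|+2\,\mathrm{gap}(\pi)+4H^3\bar\omega(\pi).\tag{5}$$
Applying (3) to $(\hat V_{h+1}-\hat p\hat V_{h+1})^2$ also gives
$$\mathrm{Var}\big(y+\hat V_{h+1}(s')\mid s,a\big)\le4\sigma_h^2+4H^2\omega.\tag{6}$$

### 6.3 A Valid Partition Is Not Rejected

**Lemma 7.** *Suppose $\Phi_m$ is valid. With high probability the following hold for every model used in a learning stage, every $j\ge m$, and every Markov policy $\pi$ on $\Phi_j$.*

*(a) $|e_h|\le t_h$ and $\omega\le P^{-44}b$ everywhere.*

*(b) $V^*\le\hat V_1+\Gamma_0$ and $V^\pi\ge\hat V_1-3\Gamma(\pi)$.*

*(c) The return of $\pi$ has variance at most $C\tau H+P\,\Gamma(\pi)$.*

*Proof.* (a) If $N<P^3$, then $b\ge P^{45}$ and both claims are trivial. Otherwise $b\ge c/(2N)$, and the claim about $\omega$ follows from (A2).

In both cases, using (A2) when $N\ge P^3$,
$$|r-\hat r|+|(p-\hat p)V^*_{h+1}|\le b+P^2/c.$$
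Backward induction gives $V_h^*\le W_h+HP^2/c$. Unrolling the same estimate along the model's optimal policy, whose expected future bonus is at most $W_h-\hat V_h$, gives $V_h^*\ge\hat V_h-(W_h-\hat V_h)-HP^2/c$. Thus $\delta=V^*_{h+1}-\hat V_{h+1}$ satisfies
$$|\delta|\le W_{h+1}-\hat V_{h+1}+P^{-46}.$$

For $N\ge P^3$, write $e_h=(r-\hat r)+(p-\hat p)V^*_{h+1}-(p-\hat p)\delta$. By (A2), (3) and $\hat p\delta^2\le H\hat p|\delta|$,
$$|e_h|\le C\sigma_h\sqrt{\frac LN}+C\sqrt{\frac{PH\,\hat p|\delta|}N}+\frac{CHP}N\le C\sigma_h\sqrt{\frac LN}+\frac{P^{30}}N+P^{-25}\hat p|\delta|.$$
Since $cR/(\tau T)\ge L^2$, we have $b+R\sigma_h^2/(\tau T)\ge L\sigma_h/\sqrt N$. The first term is therefore at most $t_h/2$ for large $K$. The other two sum to at most $t_h/2$, because $b\ge P^{49}/(2N)$ and $R/(\tau T)\ge P^{-51}$.

(b) Part (a) and Lemma 5(b) give $\hat{\mathbb E}_\pi\sum_h|e_h|\le\Gamma(\pi)/20$ and $\bar\omega(\pi)\le P^{-44}\Gamma(\pi)$. Substitute these in (4) for an optimal policy, and in (5) for $\pi$.

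(c) The return minus $\hat V_1$ equals $\sum_h(e_h-\Delta_h)$ plus a sum of martingale differences whose variances obey (6). Its second moment is at most
$$4H^2\,\mathbb E_\pi\sum_h(|e_h|+\Delta_h)+8\,\mathbb E_\pi\sum_h(\sigma_h^2+H^2\omega).$$
Transfer each expectation to the model by Lemma 6. Then use Lemma 5(a) and the two estimates in the proof of (b). ∎

**Proposition 8.** *If $\Phi_m$ is valid, then with high probability an epoch does not reject.*

*Proof.* **Learning stage.** The policy $\pi_k$ played in episode $k$ satisfies $\Gamma(\pi_k)=\hat{\mathbb E}_{\pi_k}\sum_hb+R/K$ in that episode's model. By Lemma 6 and (A2),
$$\hat{\mathbb E}_{\pi_k}\sum_hb\le2\,\mathbb E_{\pi_k}\sum_hb+\frac{2H^2c}{P^3}\,\mathbb E_{\pi_k}\sum_h\frac{2P}{\max\{N,P\}}.$$
Counts grow by at most $H\le P$ per episode. Over the stage, the realized totals of the two sums on the right are therefore at most $CcZAL$ and $CPZAL$. By (A3),
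$$\sum_k\Gamma(\pi_k)\le CRL.\tag{7}$$
Hence the frozen model has $\Gamma_0\le CRL/n\le\epsilon$.

**Audits.** Each design has $\Gamma(\rho_i)\le2\epsilon$, so $n\bar\omega(\rho_i)\le2P^7L^2$. Fix a known pair and let
$$\Sigma=N_2(s,a)+\hat q(s\mid g)N_1(g,a)\ge P^{20}.$$
The model predicts at least $\Sigma-2$ visits to this pair during the audit. By Lemma 6, the true expectation is at least $\Sigma/2-1-P^8\ge0.4\Sigma$. The episodes are independent and each contributes at most $H$ visits. Chernoff's bound gives at least $0.2\Sigma\ge2n_{sa}$ visits, so (T1) passes.

Test (T2) passes by (A2), (A4) and the triangle inequality. Within a group, $e_h(\cdot,a)$ is constant and at most $t_h$ in absolute value. Known pairs have $\omega\le P^{-19}$. Hence (T3) passes by Lemma 11.

**Running comparison.** By Lemma 7(b) for the previous epoch, $v\le V^*+6\epsilon$. This is also true when $v=0$. Thus the conditional mean of $v-Y_k$ is at most $6\epsilon+4\Gamma(\pi_k)$.

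An epoch has at most $2Jn$ episodes, so by (7) these upper bounds sum to at most $CRL^3$. By Lemma 7(c), the conditional variances sum to at most $C\tau T+CPRL^3$. Freedman's inequality bounds all partial sums of the fluctuations by $R$. The threshold $RL^4$ is not reached. ∎

### 6.4 A Passed Audit Bounds the Optimal Value

A policy may exploit an action on only a few states of a group, and so use the corresponding unit rarely. The next lemma shows that another inexpensive policy uses that unit often.

Fix a deterministic Markov policy $\pi$. Let $d_h(g)$ be its probability of being in $g$ at step $h$ of the model. Put
$$\gamma=\gamma(\pi),\qquad \beta_h(z,a)=\frac{\gamma}{\gamma+H\Delta_h(z,a)/\tau}\in(0,1].$$

**Lemma 9.** *For a light unit $u=(g,a)$ in coarse cell $z$, let $x_u=\sum_hd_h(g)\beta_h(z,a)$. There is a policy $\pi'$ with $d^{\pi'}(u)\ge x_u/2$ and $\gamma(\pi')\le2\gamma$.*

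*Proof.* The policy simulates a reference trajectory that follows $\pi$ in the model. At each step it couples the reference successor maximally with its own. It does so by sampling the reference successor conditionally on the successor it observes.

When the two states differ, it plays an action with $\Delta_h=0$. When they agree it follows $\pi$, except that in $g$ it plays $a$ with probability $\beta_h$. Call this last event a deviation, and let $x'\le d^{\pi'}(u)$ be the expected number of deviations.

The trajectories separate only after a deviation. Given a deviation at step $h$, consider the event that they differ at steps $h+1,\dots,h+i-1$ and that the reference is in $g$ at step $h+i$. Since $g$ is light, this has probability at most $\hat\phi^{\,i-1}/\tau$. These probabilities sum over $i\le H$ to at most one. So each deviation causes, in expectation, at most one missed visit of the reference to $g$. Therefore $x_u-x'\le x'$.

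Finally, $\beta_h\Delta_h\le\gamma\tau/H$ and $\sum_hd_h(g)\le H/\tau$. Hence
$$\mathrm{gap}(\pi')\le\mathrm{gap}(\pi)+\sum_hd_h(g)\beta_h\Delta_h\le\mathrm{gap}(\pi)+\gamma.\qquad∎$$

**Proposition 10.** *Suppose $\Phi_j$ is valid for some $j>m$, and a frozen model is audited against it. With high probability, either the audit fails or*
$$V^*\le\hat V_1+\epsilon+C\Theta,\qquad \Theta=\frac{L^3\tau HM\sqrt D}{R}.$$

*Proof.* Condition on the frozen model. Let $\pi$ be a deterministic Markov policy on $\Phi_j$ that is optimal in the environment, and let $\gamma=\gamma(\pi)$.

**Transitions and unknown pairs.** Suppose a known pair has $\omega>4P^2\nu_{sa}$. By (A4), (T1) or (T2) then fails with high probability. We may therefore assume $\omega\le4P^2\nu_{sa}\le H^{-2}$ for all known pairs. This condition does not involve the audit data or the ranks.

Put $\bar b=b+R/(SAN_2)$. By Lemma 5, $\hat{\mathbb E}_\pi\sum_h\bar b\le2\gamma$. Known pairs have $\bar b\ge P^{49}\nu_{sa}/2$, and unknown pairs have $\bar b\ge P^{28}$. Consequently
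$$\bar\omega(\pi)\le2P^{-27}\gamma,\qquad \hat{\mathbb E}_\pi\sum_h|e_h|\mathbf 1\{\text{unknown}\}\le2P^{-27}\gamma.\tag{8}$$

**Excess errors.** Define
$$f_h=(|e_h|-t_h)_+\mathbf 1\{\text{known}\},\qquad \chi_{(g,a)}=\max_h\sum_{s\in g}\hat q(s\mid g)\frac{f_h(s,a)^2}{\sigma_h^2(z,a)}.$$
These quantities do not depend on the ranks. If the audit passes, Lemma 11 and $n_{sa}\ge\hat q(s\mid g)N_1(u)/20$ give $\chi_u\le60L^2\sqrt D/N_1(u)$. By Lemma 5(c), every policy $\pi'$ then satisfies
$$\sum_u\frac{d^{\pi'}(u)\chi_u}{\mathrm{rank}(u)}\le\frac{60L^2\sqrt D}{R}\,\gamma(\pi').\tag{9}$$

**Heavy groups.** A heavy group is a single state, so $f_h\le\sigma_h\sqrt{\chi_u}$ there. Use Cauchy–Schwarz, Lemma 5(a), and (9) with $\pi'=\pi$ and $\mathrm{rank}(u)\le M$:
$$\hat{\mathbb E}_\pi\sum_hf_h\mathbf 1\{\text{heavy}\}\le\Big(5\tau H\sum_ud^\pi(u)\chi_u\Big)^{1/2}\le C\sqrt{\gamma\Theta}.\tag{10}$$

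**Light groups.** For each light unit, apply (9) to the policy of Lemma 9 and keep only that unit's term. This gives
$$x_u\chi_u\le\kappa\,\frac{\mathrm{rank}(u)}M,\qquad \kappa=\frac{240L^2M\sqrt D\,\gamma}{R}.$$
Set $x_u=0$ for heavy units. The numbers $x_u\chi_u$ and $\kappa$ are fixed before the ranks are drawn. By Lemma 12, if $\sum_ux_u\chi_u>11L\kappa$, then all these inequalities hold with probability at most $eK^{-11}$. We may therefore assume $\sum_ux_u\chi_u\le11L\kappa$.

By Lemma 5(a),
$$\hat{\mathbb E}_\pi\sum_h\frac{\sigma_h^2}{\beta_h}\le5\tau H+\frac{2\tau H}{\gamma}\,\mathrm{gap}(\pi)\le7\tau H.$$
In the model, the state given its group has law $\hat q(\cdot\mid g)$. Bounding the term of the chosen action by the sum over all actions gives
$$\hat{\mathbb E}_\pi\sum_h\frac{\beta_hf_h^2}{\sigma_h^2}\mathbf 1\{\text{light}\}\le\sum_ux_u\chi_u.$$
Cauchy–Schwarz now yields
$$\hat{\mathbb E}_\pi\sum_hf_h\mathbf 1\{\text{light}\}\le\sqrt{77\tau HL\kappa}\le C\sqrt{\gamma\Theta}.\tag{11}$$

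**Conclusion.** Substitute (8), (10), (11) and Lemma 5(b) in (4):
$$V^*-\hat V_1\le\frac\gamma4+C\sqrt{\gamma\Theta}-\frac{\gamma-\epsilon}2\le\epsilon+C\Theta.\qquad∎$$

### 6.5 Regret Analysis

*Proof of Theorem 1.* If $K$ is below the required constant, or $K^\alpha<2S_*AH$, then the regret is at most $HK\le\mathrm{poly}(S_*,A,H)$. Otherwise the first valid surviving candidate $\Phi_{j_*}$ has $S\le2S_*$ cells.

There are $O(L)$ runs, $O(L)$ epochs per run and at most $L$ audits per epoch. All the high probability statements thus hold together with probability at least $1-1/K$. The complementary event contributes at most $H$ to the regret.

On the good event, $m\le j_*$ by Proposition 8 and $\tau\le4\tau_*$ by (A1). The first epoch of a run has at most $2J$ episodes and costs at most $2JH$. In any later epoch,
$$V^*-v\le2\epsilon+C\Theta.$$
For $m<j_*$ this is Proposition 10 applied to the previous epoch. For $m=j_*$ it follows from Lemma 7(b), with $\Theta=0$.

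The running comparison keeps the epoch's total of $v-Y_k$ below $RL^4+H$. Hence
$$\sum_{k\in\text{epoch}}(V^*-Y_k)\le4Jn\epsilon+CK\Theta+RL^4+H=\tilde O(R+K\Theta).\tag{12}$$
For $m<j_*$, inequality (1) gives
$$K\Theta\le\frac{6L^3\tau TA\sqrt{\tau ZS}}{L\tau^{3/4}\sqrt{ZAT}}=6L^2\tau^{3/4}\sqrt{SAT}.$$
Also $R\le L\tau^{3/4}\sqrt{SAT}$. Summing over the $O(L^2)$ epochs proves the first bound.

For the layered variant, note that the mass bound on light groups was used only in Lemma 9. A group can now be visited at only one step. Hence $x'=x_u$ and $\sum_hd_h(g)\le1=H/\tau$, so that lemma still holds. Inequality (1) becomes $M\sqrt D\le6A\sqrt{ZS}$. Both $R$ and $K\Theta$ in (12) are then $\tilde O(\sqrt{HSAT})$. ∎

*Proof of Corollary 2.* The first two rows follow from Theorem 1. For the third, every model on the one-cell partition has memory one. Runs on that partition have $\tau=1$, so $R+K\Theta=\tilde O(\sqrt{SAT})$. Runs on the last partition have $\Theta=0$ and $R=\tilde O(\sqrt{HSAT})$. Apply (12). ∎

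## 7 Discussion, Related Work and Future Work

For a known representation, the dominant term of the regret is well understood, and recent work concentrates on additive terms and logarithms (Zhang et al., 2024; Zhou et al., 2026). Our results concern the cost of not knowing the representation. The lower bounds trace that cost to the agent's control over the details an abstraction discards. In a layered block MDP the agent has no such control, and adaptation is free. In a stationary one it can wait for a favorable state, which costs $H^{1/4}$. If it can steer to any state it likes, the cost is polynomial in $S$.

Theorem 4 also bears on the question of Zanette and Brunskill (2018) about partial observability. Its state is a function of past actions, so hiding it changes nothing. No algorithm is therefore minimax optimal both on bandits and on this class of POMDPs.

Several of our tools come from earlier work:

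- Foster et al. (2019) introduced misspecification tests with $\sqrt D$ sample complexity into model selection for linear contextual bandits. Muthukumar and Krishnamurthy (2022) developed this approach further. The quadratic test itself is classical (Baraud, 2002).
- Selecting a model by comparing returns with an estimate of the optimal value is discussed by Foster et al. (2020) and Lee et al. (2021).
- Bonuses proportional to $1/N$ are used by Lee and Oh (2025).
- The design (2) is a form of inverse gap weighting. It and the Hellinger change of measure follow ideas in Foster et al. (2021).
- The random ranks are a form of precision sampling (Andoni et al., 2011).
- The lower bounds use the argument of Lattimore (2015).

Our additive term is a polynomial of high degree that we have not optimized, so the bounds are informative only for large $K$. Reducing it is a natural next step. Theorem 3 fixes the exponent of $H$ but does not describe the best trade-off for every pair of partition sizes. Non-nested candidates and linear function approximation are also not covered.

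## 8 Conclusion

An agent need not be told which of a nested family of block abstractions is correct. It can attain the optimal dominant dependence on the number of relevant states, the number of actions and time. The remaining worst-case price, up to logarithms, is $H^{1/4}$ in stationary MDPs and nothing in layered ones. In particular, one algorithm has the optimal dominant term for multi-armed bandits, contextual bandits and tabular MDPs.

## A Failure Events and Auxiliary Lemmas

### A.1 Failure Events and Their Probabilities

For a valid partition, successive observations at a cell-action pair may be generated in advance as an i.i.d. list, independently across pairs. The same holds for successive arrivals in a cell. The following statements hold with high probability, after union bounds over pairs, steps, partitions and sample sizes.

**(A1)** Every model in a learning stage has memory at most $\tau_*+1$, whether or not $\Phi_m$ is valid.

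Indeed, by Azuma's inequality, an empirical law based on $N\ge P$ observations is within total variation $1/(2H^2)$ of the average of their conditional laws. Hence $\hat\phi\le\phi+H^{-2}$. The derivative of the memory with respect to $\phi$ is at most $H^2$, which gives the claim. The guess $\tau$ is therefore doubled only when it is below $\tau_*+1$, and it never exceeds $4\tau_*$.

**(A2)** If $\Phi_m$ is valid, every pair with $N\ge P$ satisfies
$$|r-\hat r|\le C\sqrt{\frac LN},\qquad |(p-\hat p)V^*_{h+1}|\le C\sqrt{\frac{L\,\mathrm{Var}_{\hat p}(V^*_{h+1})}N}+\frac{CHL}N,\qquad \omega\le\frac PN.$$

The first two bounds are Hoeffding's inequality and the empirical Bernstein inequality. For the third, apply Bernstein's inequality to each coordinate. An empirical law on $S$ points from $N$ samples then has squared Hellinger error at most $CSL/N$. This handles the coarse transition. Each cell $z'$ has had at least $N\hat p(z'\mid z,a)$ arrivals, so
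$$\sum_{z'}\hat p(z'\mid z,a)\,\mathsf h^2\big(\hat q(\cdot|z'),q(\cdot|z')\big)\le CZSL/N.$$
The triangle inequality completes the bound on every $\Phi_j$ with $j\ge m$.

**(A3)** Adapted variables $F_k\in[0,B]$ satisfy $\sum_k\mathbb E[F_k\mid\text{past}]\le2\sum_kF_k+CBL$ for all partial sums. This is the multiplicative Chernoff bound for martingales.

**(A4)** If $\Phi_j$ is valid, the empirical law in (T2) is within squared Hellinger distance $CSL/n_{sa}\le P/N_2(s,a)$ of the true law.

### A.2 Auxiliary Lemmas

**Lemma 11.** *Suppose $\Phi_j$ is valid and $\omega\le H^{-2}$ at every known pair. With high probability the following hold for all units $(g,a)$ and steps $h$, provided (T1) passes.*

*(a) If $e_h(\cdot,a)$ is constant on $g$ and at most $t_h$ in absolute value, then the inequality in (T3) holds.*

*(b) If the inequality in (T3) holds, then, summing over the known pairs of the unit,*
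$$\sum_sn_{sa}\big(|e_h(s,a)|-t_h\big)_+^2\le3\sigma_h^2L^2\sqrt D.$$

*Proof.* The sizes $n_{sa}$ are fixed before the audit data are drawn, so we may compute the averages from the pre-generated lists. Put
$$\xi_s=\frac{\sqrt{n_{sa}}\,(X_s-e_h(s,a))}{\sigma_h},\qquad w_s(\theta)=\frac{\sqrt{n_{sa}}\,(e_h(s,a)-\theta)}{\sigma_h},$$
and define $\xi'$ from $X'$ in the same way. The sum in (T3), divided by $\sigma_h^2$, equals
$$\|w(\theta)\|^2+\langle w(\theta),\xi+\xi'\rangle+\langle\xi,\xi'\rangle.$$

By (6), each observation has variance at most $8\sigma_h^2$. Its range is at most $H$, and $n_{sa}\ge P^{19}$. For any fixed vector $w$, Bernstein's inequality gives $|\langle w,\xi\rangle|\le C\sqrt L\|w\|$ with probability at least $1-K^{-10}$. The same holds for $\xi'$.

All the vectors $w(\theta)$ lie in a fixed space of dimension at most two. Applying the bound to an orthonormal basis of that space gives $|\langle w(\theta),\xi+\xi'\rangle|\le C\sqrt L\|w(\theta)\|$ for all $\theta$. Applying it to coordinate vectors gives $\|\xi'\|\le C\sqrt{LD}$. Conditioning on $\xi'$ then gives $|\langle\xi,\xi'\rangle|\le CL\sqrt D$.

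For (a), choose $\theta$ with $w(\theta)=0$. For (b), the displayed expression is at least $\|w(\theta)\|^2/2-CL\sqrt D$. The minimizing $\theta$ therefore has $\|w(\theta)\|^2\le3L^2\sqrt D$. Finally, $|e_h-\theta|\ge(|e_h|-t_h)_+$. ∎

**Lemma 12.** *Let $a_1,\dots,a_M\ge0$ and $\kappa>0$ be fixed, and rank the indices uniformly at random. Then*
$$\Pr\big(a_u\le\kappa\,\mathrm{rank}(u)/M\text{ for all }u\big)\le\exp\Big(1-\sum_ua_u/\kappa\Big).$$

*Proof.* If some $a_u>\kappa$, the probability is zero. Otherwise let $k_i$ count the indices with $a_u>\kappa i/M$. Then $\sum_{i\le M}k_i\ge\sum_u(Ma_u/\kappa-1)$.

Reveal the indices in rank order. If the first $i-1$ satisfy their inequalities, none of them is counted by $k_i$. The next index therefore violates its inequality with probability at least $k_i/M$. The probability of no violation is at most $\exp(-\sum_ik_i/M)$. ∎

## B Lower Bounds

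Both proofs use a base MDP $\mathcal M_0$ and alternatives $\mathcal M_u$, each differing from it at one pair $u$. That pair can be played at most once per episode. Let $N_u\le K$ be its total count, and let $\mathrm{kl}$ be the divergence of one observation there. The chain rule and Pinsker's inequality give
$$\mathbb E_uN_u\le\mathbb E_0N_u+K\sqrt{\mathrm{kl}\cdot\mathbb E_0N_u/2}.\tag{13}$$

### B.1 Proof of Theorem 3

Put $\ell=\lfloor H/(2\ln H)\rfloor$, $U=\ell(A-1)$ and $\lambda=\ell^{1/4}\sqrt{U/K}\le1/4$.

There are $\ell$ waiting states with reward $1/2$, an absorbing good state with reward $1$, and an absorbing bad state with reward $0$. Episodes start at a uniformly random waiting state. At a waiting state of $\mathcal M_0$ the actions behave as follows.

- Action 1 leads to a uniformly random waiting state with probability $1-1/\ell$. Otherwise it leads to the good or the bad state with equal probability.
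- Every other action is an *exit*. It leads to the good state with probability $1/2-\lambda$, and otherwise to the bad state.

In $\mathcal M_u$, one of the $U$ exit pairs has probability $1/2+\lambda$ instead. Thus $\mathrm{kl}\le16\lambda^2$.

The first candidate merges the waiting states, and the second separates all states. So $S_*=3$ in $\mathcal M_0$ and $S_*=\ell+2$ in $\mathcal M_u$. Always playing action 1 has value $H/2$. An exit at step $h$ changes the expected return by $-\lambda(H-h)$, or by $+\lambda(H-h)$ at the modified pair.

Let $R_0$ be the regret in $\mathcal M_0$. We may assume $R_0\le c_1\ell^{1/4}H\sqrt{AK}$ for a small absolute constant $c_1$, since otherwise $\mathcal M_0$ proves the theorem.

An exit at a step $h\le H/2$ costs at least $\lambda H/2$. The probability of still waiting after these steps is at most $(1-1/\ell)^{\lfloor H/2\rfloor}\le2/H$. Hence some $u$ has
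$$\mathbb E_0N_u\le\frac1U\min\Big\{K,\ \frac{2R_0}{\lambda H}+\frac{2K}H\Big\}.$$
In particular, $\lambda^2\mathbb E_0N_u\le3c_1+2/\sqrt H$. For small $c_1$ and large $H_0$, (13) gives $\mathbb E_uN_u\le K/30$.

In $\mathcal M_u$, consider the policy that waits for the modified state and then exits. It succeeds within $\ell\le H/2$ steps with probability
$$\sum_{h\le\ell}\frac1\ell\Big(1-\frac1\ell\Big)^{2(h-1)}\ge e^{-2}.$$
Thus $V^*\ge H/2+\lambda H/15$. The algorithm's expected total return is at most $KH/2+\lambda H\,\mathbb E_uN_u$. Its regret is therefore at least
$$\lambda HK/30=\ell^{1/4}H\sqrt{UK}/30.$$
Since $U\ge S_*A/4$ and $H\sqrt K=\sqrt{HT}$, the theorem follows. ∎

### B.2 Proof of Theorem 4

There are $U=A^{H-1}(A-1)$ last-step pairs whose action is not 1, and $\max\{2,SA/4\}\le U\le SA$. Put $\lambda=c_1U/(H^2R_0)$ for a small absolute constant $c_1$, so that $2H\lambda\le1/4$.

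In $\mathcal M_0$, rewards are Bernoulli with mean $1/2$ for action 1 and $1/2-\lambda$ for the other actions. In $\mathcal M_u$, one of the $U$ pairs has mean $1/2+2H\lambda$. Thus $\mathrm{kl}\le CH^2\lambda^2$.

Each play of such a pair costs $\lambda$ in $\mathcal M_0$. So some $u$ has $\mathbb E_0N_u\le\min\{K/2,\ R_0/(\lambda U)\}$. Then $\mathrm{kl}\cdot\mathbb E_0N_u\le Cc_1$, and (13) gives $\mathbb E_uN_u\le3K/4$.

In $\mathcal M_u$, the action sequence ending at $u$ has value at least $H/2+H\lambda$. Every other sequence has value at most $H/2$. The regret is at least $H\lambda K/4\ge c_1SAK/(16HR_0)$. ∎
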